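# A short proof of the adaptivity of multivariate smoothing spline estimates chosen by structural risk minimization

Claude

*Autonomous unpublished manuscript*

Kohler, Krzyżak and Schäfer (2002) proved that a truncated smoothing spline estimate with data-dependent order and smoothing parameter attains the optimal rate of convergence, up to a logarithmic factor, for bounded data with an arbitrary design distribution. A short, self-contained proof of their theorem is given, for the same estimate and under the same assumptions. It needs no chaining, no peeling and no entropy bound for Sobolev classes. Instead, Jensen's inequality reduces the problem to a finite-dimensional linear space. The proof also gives a slightly sharper oracle inequality.

*Keywords:* oracle inequality; random approximation; rate of convergence; regression estimate; smoothing splines; structural risk minimization

## 1. Introduction

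Consider a random vector $(X,Y)$ with values in $[0,1]^d\times[-L,L]$ and a sample $\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ of independent copies of it. An estimate $m_n$ of the regression function $m(x)=\mathbf E\{Y\mid X=x\}$ is judged by its $L_2$ error

$$\int |m_n(x)-m(x)|^2P_X(\mathrm dx).$$

The design distribution $P_X$ is arbitrary.

Kohler *et al.* (2002) truncate a smoothing spline at height $L$ and select its order $k$ and smoothing parameter $\lambda$ by minimizing a penalized empirical risk. They show that the expected $L_2$ error is $O((\log n)^2n^{-2p/(2p+d)})$ whenever $m$ has square-integrable derivatives of order $p>d/2$. By Stone (1982), only the logarithmic factor can be improved. The difficult part is to bound the $L_2$ error by the penalized empirical risk, uniformly over a Sobolev space.

We obtain such a bound from two observations. First, there is a random linear space $V$, of dimension about $k^d\lambda^{-d/(2k)}$, in which every function $g$ of the Sobolev space has an *unbiased* approximation with pointwise variance at most the roughness penalty $\lambda J_k^2(g)$. The space does not depend on $g$. Second, if $T_L$ denotes truncation at height $L$, then for $|y|\le L$ and every square-integrable random variable $U$,

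$$\mathbf E|T_LU-y|^2\le |T_L(\mathbf EU)-y|^2+\operatorname{Var}(U). \tag{1}$$

So replacing $g$ by its approximation raises the empirical risk, on average, by no more than the roughness penalty. It remains to treat a finite-dimensional space, and there a union bound suffices.

### 1.1. Discussion of related results

The proof of Kohler *et al.* (2002) has three main components:

- a division of the Sobolev space into shells according to the size of $J_k^2$ (peeling);
- a variant of a deviation inequality of Kohler (2000), which rests on a chaining lemma of van de Geer (2000);
- an entropy bound for truncated Sobolev balls, adapted from Kohler and Krzyżak (2001).

Györfi *et al.* (2002, Chapters 19–21) treat the univariate case in the same way. Oracle inequalities for truncated kernel estimates are derived from Talagrand's inequality, peeling and bounds on Rademacher averages; see Steinwart and Christmann (2008, Chapter 7), Steinwart *et al.* (2009) and, for a recent extension, Schölpple *et al.* (2026). Mourtada and Rosasco (2022) give an elementary analysis of ridge regression, but for a fixed regularization parameter.

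None of the three components is needed here. Peeling is avoided because one space $V$ serves for all values of $J_k^2(g)$. Chaining is avoided because, by (1), an unbiased perturbation of size $\epsilon$ costs $\epsilon^2$ rather than $\epsilon$.

Our tools have the following origins. The Gaussian approximation in Lemma 2 is due to Mathé (1991); we use the form described by Kunsch (2018, Remark 2.4). We apply it to the remainder of an averaged Taylor polynomial, a classical device (Dupont and Scott 1980). The closest statistical work is Maillard and Munos (2012), who compute least-squares estimates in Gaussian random spaces of this kind. In the present paper the random space occurs only in the proof, as random projections do in the classification bounds of Garg *et al.* (2002).

Unbiased random approximation as a way of bounding complexity goes back to Maurey (see Pisier 1981). Huang *et al.* (2008) and Klusowski and Barron (2016) charge its error to the penalty of $\ell_1$-penalized estimates. Lemma 1 is of a well-known type (Lee *et al.* 1996; Györfi *et al.* 2002, Theorem 11.4). Its proof uses the second sample of Vapnik and Chervonenkis (1971) and Schläfli's recursion for the cells of a hyperplane arrangement. The contribution of this paper is the reduction which combines these tools through (1).

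### 1.2. Notation

We write $T_Lz=\max\{-L,\min\{L,z\}\}$ and apply $T_L$ to functions pointwise. The norm of $L_2(P_X)$ is $\|\cdot\|$, and $\log$ is the natural logarithm. $W^k$ is the Sobolev space of functions on $[0,1]^d$ with square-integrable weak derivatives of order $k$. In multi-index notation,

$$|\nabla^kg|^2=\sum_{|\alpha|=k}\frac{k!}{\alpha!}|\partial^\alpha g|^2,\qquad J_k^2(g)=\int_{[0,1]^d}|\nabla^kg(x)|^2\,\mathrm dx .$$

We use three basic facts about $W^k$ with its usual norm (Adams and Fournier 2003). It is separable, $C^\infty([0,1]^d)$ is dense in it, and for $2k>d$ it is continuously embedded in $C([0,1]^d)$. All suprema over functions below can be restricted to countable dense sets and are therefore measurable.

### 1.3. Outline of the paper

Section 2 recalls the estimate, Section 3 states the theorem, and Section 4 contains the complete proof.

## 2. Definition of the estimate

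Fix $L>0$ and let $n\ge3$. For an integer $k>d/2$ and $\lambda>0$, the smoothing spline $\tilde m_{n,(k,\lambda)}$ is any measurably chosen minimizer over $g\in W^k$ of

$$\frac1n\sum_{i=1}^n|g(X_i)-Y_i|^2+\lambda J_k^2(g). \tag{2}$$

The parameters range over

$$\mathcal K_n=\left\{k\in\mathbb N:\ \frac d2<k\le\left\lfloor \frac d2\right\rfloor+\left\lfloor(\log n)^{1/(2d)}\right\rfloor\right\},\qquad \Lambda_n=\{2^{-j}\log n:\ j=0,\dots,n\},$$

and carry the penalty

$$pen_n(k,\lambda)=\frac{L^5(\log n)^2}{n\,\lambda^{d/(2k)}}.$$

Let $(k^*,\lambda^*)\in\mathcal K_n\times\Lambda_n$ minimize

$$\frac1n\sum_{i=1}^n|T_L\tilde m_{n,(k,\lambda)}(X_i)-Y_i|^2+\lambda J_k^2(\tilde m_{n,(k,\lambda)})+pen_n(k,\lambda). \tag{3}$$

The estimate is $m_n=T_L\tilde m_{n,(k^*,\lambda^*)}$.

Two details of the original definition need comment. The set $\mathcal K_n$ is printed there with first element $\lfloor d/2\rfloor$. However, the spline is defined only for $2k>d$, and the original proof also takes $2k>d$ for all $k\in\mathcal K_n$. Furthermore, the integral defining $J_k^2$ is written there over $\mathbb R^d$. Our proof covers that reading as well; see Step 4.

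## 3. Main result

Parts (a) and (b) below are Theorem 1 of Kohler *et al.* (2002).

**Theorem 1.** *Let $\eta>0$. There is an $n_0=n_0(d,L,\eta)$ such that, for all $n\ge n_0$ and all distributions of $(X,Y)$ on $[0,1]^d\times[-L,L]$,*

$$\mathbf E\|m_n-m\|^2\le(1+\eta)\min_{(k,\lambda)\in\mathcal K_n\times\Lambda_n}\ \inf_{g\in W^k}\left\{\|g-m\|^2+\lambda J_k^2(g)+pen_n(k,\lambda)\right\}. \tag{4}$$

*In particular, suppose that $m\in W^p$ for an integer $p>d/2$.*

(a) *If $J_p^2(m)=0$, then*

$$\mathbf E\|m_n-m\|^2=O\left(\frac{(\log n)^2}{n}\right).$$

(b) *If $0<J_p^2(m)<\infty$, then*

$$\mathbf E\|m_n-m\|^2=O\left((J_p^2(m))^{d/(2p+d)}(\log n)^2\,n^{-2p/(2p+d)}\right).$$

**Remark 1.** Taking $k=p$ and $g=m$ in (4) gives the oracle inequality (3) of Kohler *et al.* (2002), with the factor $1+\eta$ of their Remark 1 and without their additive term $\text{const.}/n$. Inequality (4) itself requires no smoothness of $m$.

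**Remark 2.** Lemma 1 of Kohler *et al.* (2002), which motivates the criterion (3) and is stated there without proof, also follows. For fixed $(k,\lambda)$, take $(1-\delta)^2=1/2$ in (10) below. Markov's inequality then gives $P\{Z_{k,\lambda}>pen_n(k,\lambda)\}\to0$, uniformly over all distributions considered.

## 4. Proofs

Neither side of (4) depends on the version of $m$, so in proving it we assume $|m|\le L$ everywhere. Define $\delta\in(0,1)$ and $t>0$ by

$$(1-\delta)^{-2}=1+\eta,\qquad t=\frac{\delta}{40L^2}.$$

For measurable $g:[0,1]^d\to\mathbb R$, put

$$R(g)=\|T_Lg-m\|^2,\qquad R_n(g)=\frac1n\sum_{i=1}^n\left\{|T_Lg(X_i)-Y_i|^2-|m(X_i)-Y_i|^2\right\}.$$

We begin with two lemmas. The first treats finite-dimensional spaces, and the second constructs the unbiased approximation.

**Lemma 1.** *Let $V$ be a linear space spanned by $D\ge1$ measurable functions on $[0,1]^d$, and set $S(V)=\sup_{v\in V}\{(1-\delta)R(v)-R_n(v)\}$. Then*

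$$\mathbf E\,e^{tnS(V)}\le(3n)^{2D}. \tag{5}$$

**Proof.** Let $X_1',\dots,X_n'$ be independent copies of $X$, independent of $\mathcal D_n$. For a function $f$ with values in $[-L,L]$, write $a_i=f(X_i)-m(X_i)$, $b_i=f(X_i')-m(X_i')$ and

$$\psi_i(f)=(1-\delta)b_i^2-|f(X_i)-Y_i|^2+|m(X_i)-Y_i|^2 .$$

Given $\mathcal D_n$, the sum $\sum_i\psi_i(T_Lv)$ has mean $n\{(1-\delta)R(v)-R_n(v)\}$. Let $f_v$ be $T_Lv$ rounded down to a multiple of $L/n$. Then $|f_v|\le L$, and the rounding changes each $\psi_i$ by at most $8L^2/n$. Since $8L^2t\le1/5$, Jensen's inequality gives

$$\mathbf E\,e^{tnS(V)}\le e^{1/5}\,\mathbf E\sup_{v\in V}\prod_{i=1}^ne^{t\psi_i(f_v)}. \tag{6}$$

Condition on the sequence $\mathcal U$ of unordered pairs $\{X_i,X_i'\}$. The triples $(X_i,X_i',Y_i)$ remain independent, and the two orders of each pair are equally likely. For fixed $f$, the number $s_i=a_i^2+b_i^2$ is determined by $\mathcal U$. Averaging first over $Y_i$ and then over the order, we get

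$$\mathbf E\{\psi_i(f)\mid\mathcal U\}=\mathbf E\{(1-\delta)b_i^2-a_i^2\mid\mathcal U\}=-\delta s_i/2 .$$

Moreover $|\psi_i(f)|\le2L|b_i|+4L|a_i|$, so $\psi_i(f)^2\le20L^2s_i$ and $|t\psi_i(f)|\le1$. As $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbf E\{e^{t\psi_i(f)}\mid\mathcal U\}\le1-t\delta s_i/2+20L^2t^2s_i=1 .$$

Bounding the supremum in (6) by a sum, we see that its conditional mean is at most the number of distinct restrictions of the functions $f_v$ to the points of $\mathcal U$. Such a restriction is determined by which of the at most $4n^2$ inequalities

$$v(x)\ge jL/n,\qquad x\in\{X_1,X_1',\dots,X_n,X_n'\},\quad j=-n+1,\dots,n,$$

are satisfied.

Now $K$ linear inequalities divide an affine space of dimension at most $D$ into at most $(K+1)^D$ classes, according to which of them hold. This is clear for $K=0$ or $D=0$. By induction, the first $K-1$ inequalities produce at most $K^D$ classes, all convex. A class split by the last inequality meets its boundary hyperplane, and by induction at most $K^{D-1}$ classes do so. Finally, $K^D+K^{D-1}\le(K+1)^D$.

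Hence (6) is at most $e^{1/5}(4n^2+1)^D\le(3n)^{2D}$. □

In what follows, $\mathbf E_*$ denotes expectation over auxiliary random variables which are independent of the data. Random functions are jointly measurable in these variables and $x$.

**Lemma 2.** *Let $k,N\in\mathbb N$ with $2k>d$, and put $c_d=\lceil12d\,e^{2\sqrt d}\rceil$. There is a linear space $V$, spanned by $(k^d+c_d)N^d$ random functions, with the following property. For every $g\in W^k$ there is a random function $G\in V$ such that, for all $x\in[0,1]^d$,*

$$\mathbf E_*G(x)=g(x),\qquad \mathbf E_*|G(x)-g(x)|^2\le N^{-2k}J_k^2(g). \tag{7}$$

**Proof.** Partition $[0,1]^d$ into $N^d$ cubes of side $1/N$. On each cube $Q$, let $\Pi g$ be the Taylor polynomial of $g$ of degree $k-1$, averaged over its centre:

$$\Pi g(x)=N^d\int_Q\sum_{|\alpha|<k}\frac{\partial^\alpha g(y)}{\alpha!}(x-y)^\alpha\,\mathrm dy,\qquad x\in Q.$$

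The map $\Pi$ is linear, and its range has dimension at most $k^dN^d$. We claim that

$$|g(x)-\Pi g(x)|\le\rho\,J_k(g),\qquad\text{where }\rho=2\sqrt d\,e^{\sqrt d}N^{d/2-k}. \tag{8}$$

By density and the embedding into $C([0,1]^d)$, we may assume that $g$ is smooth. By the Cauchy–Schwarz inequality, its $k$th derivative along a vector $u$ is at most $|u|^k|\nabla^kg|$ in absolute value. Taylor's formula therefore gives, for $x\in Q$,

$$|g(x)-\Pi g(x)|\le\frac{(\sqrt d/N)^k}{(k-1)!}\int_0^1s^{k-1}\left(N^d\int_Q|\nabla^kg(x+s(y-x))|\,\mathrm dy\right)\mathrm ds .$$

The expression in parentheses is the mean of $|\nabla^kg|$ over a cube of side $s/N$. By Cauchy–Schwarz again, it is at most $(N/s)^{d/2}J_k(g)$. Since $\int_0^1s^{k-1-d/2}\,\mathrm ds\le2$ and $(\sqrt d)^{k-1}/(k-1)!\le e^{\sqrt d}$, claim (8) follows.

Next we approximate the remainder $g-\Pi g$ without bias. The seminorm $J_k$ comes from a semi-inner product, so Gram–Schmidt orthogonalization yields a complete $J_k$-orthonormal sequence $e_1,e_2,\ldots\in W^k$. Thus every $g\in W^k$ has coefficients $w_j$ with $\sum_jw_j^2=J_k^2(g)$ and $J_k(g-\sum_{j\le r}w_je_j)\to0$ as $r\to\infty$. Put $\phi_j=e_j-\Pi e_j$. Applying (8) to $g-\sum_{j\le r}w_je_j$ and to $\sum_{j\le r}\phi_j(x)e_j$, and letting $r\to\infty$, we obtain

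$$g(x)-\Pi g(x)=\sum_jw_j\phi_j(x),\qquad\sum_j\phi_j(x)^2\le\rho^2 .$$

With independent standard normal variables $\gamma_j$, set

$$A=\sum_j\gamma_jw_j,\qquad B(x)=\sum_j\gamma_j\phi_j(x).$$

For fixed $g$ and $x$ these series converge almost surely and in $L_2$; we give them the value zero where they diverge. Both sums are centred normal variables, and

$$\mathbf E_*\{AB(x)\}=g(x)-\Pi g(x),\qquad \mathbf E_*\{A^2B(x)^2\}\le\left(\mathbf E_*A^4\cdot\mathbf E_*B(x)^4\right)^{1/2}\le3\rho^2J_k^2(g).$$

Form $(A_l,B_l)$, $l=1,\dots,M$, from $M=c_dN^d$ independent copies of the sequence $(\gamma_j)$, and define

$$G=\Pi g+\frac1M\sum_{l=1}^MA_lB_l .$$

Then (7) holds because $3\rho^2/M\le N^{-2k}$. The function $G$ lies in the space $V$ spanned by the range of $\Pi$ and $B_1,\dots,B_M$, and this space does not depend on $g$. □

**Proof of Theorem 1.** There are five short steps.

*Step 1. Proof of (1).* For $|y|\le L$, the function $h(u)=|u-y|^2-|T_Lu-y|^2$ is continuous. Away from $\pm L$ its derivative is $2(u-y)$ for $|u|>L$ and zero otherwise. This derivative is non-decreasing, so $h$ is convex and $\mathbf Eh(U)\ge h(\mathbf EU)$. Since $\mathbf E|U-y|^2=|\mathbf EU-y|^2+\operatorname{Var}(U)$, this is (1).

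*Step 2. Reduction to a linear space.* Fix $k>d/2$ and $\lambda>0$, and put

$$Z_{k,\lambda}=\sup_{g\in W^k}\left\{(1-\delta)^2R(g)-R_n(g)-\lambda J_k^2(g)\right\}.$$

Let $V$ be the space of Lemma 2 with $N=\lceil(\delta\lambda)^{-1/(2k)}\rceil$, and write $D=(k^d+c_d)N^d$. We show that, for every value of the data,

$$Z_{k,\lambda}\le\mathbf E_*S(V). \tag{9}$$

Let $g\in W^k$ and let $G\in V$ be its approximation, which has pointwise variance at most $\delta\lambda J_k^2(g)$. Inequality (1) with $U=G(X_i)$ and $y=Y_i$ gives

$$-R_n(g)\le-\mathbf E_*R_n(G)+\delta\lambda J_k^2(g).$$

From $|T_Lg-m|\le|T_LG-m|+|G-g|$ and $(a+b)^2\le a^2/(1-\delta)+b^2/\delta$, we get

$$(1-\delta)^2R(g)\le(1-\delta)\mathbf E_*R(G)+(1-\delta)\lambda J_k^2(g).$$

Adding the two inequalities and using $G\in V$ proves (9). Since $V$ is independent of the data, Jensen's inequality, Fubini's theorem and Lemma 1 now yield

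$$\mathbf E\,e^{tnZ_{k,\lambda}}\le\mathbf E_*\mathbf E\,e^{tnS(V)}\le(3n)^{2D}. \tag{10}$$

*Step 3. The penalty dominates the dimension.* Let $(k,\lambda)\in\mathcal K_n\times\Lambda_n$. As $\log n\ge\max\{1,\lambda\}$, we have $N\le2(\log n/(\delta\lambda))^{1/(2k)}$. Together with $\log(3n)\le2\log n$, this gives

$$\frac{4D\log(3n)}{tn\,pen_n(k,\lambda)}\le\frac{320\cdot2^d}{\delta^2L^3}\,(k^d+c_d)(\log n)^{d/(2k)-1}.$$

For $k\le2d$ the right-hand side is $O((\log n)^{-1/(d+1)})$, because $2k\ge d+1$. For $k>2d$ it is $O((\log n)^{-1/4})$, because $k^d=O((\log n)^{1/2})$ on $\mathcal K_n$. So it is at most one on all of $\mathcal K_n\times\Lambda_n$ once $n\ge n_0(d,L,\eta)$.

For such $n$, (10) gives $\mathbf E\exp\{tn(Z_{k,\lambda}-pen_n(k,\lambda))\}\le(3n)^{-2D}\le(3n)^{-2}$. There are at most $(3n)^2$ pairs $(k,\lambda)$. Hence

$$\Delta=\max_{(k,\lambda)\in\mathcal K_n\times\Lambda_n}\{Z_{k,\lambda}-pen_n(k,\lambda)\}$$

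satisfies $\mathbf Ee^{tn\Delta}\le1$, and therefore $\mathbf E\Delta\le0$.

*Step 4. Proof of (4).* Write $\tilde m=\tilde m_{n,(k^*,\lambda^*)}$. By the definition of $\Delta$,

$$(1-\delta)^2\|m_n-m\|^2\le R_n(\tilde m)+\lambda^*J_{k^*}^2(\tilde m)+pen_n(k^*,\lambda^*)+\Delta. \tag{11}$$

If the estimate is defined with $J_k^2$ integrated over $\mathbb R^d$, then (11) still holds, since enlarging the domain of integration only increases its right-hand side. The rest of the proof is the same under either reading.

Fix $(k,\lambda)\in\mathcal K_n\times\Lambda_n$ and $g\in W^k$. Because $(k^*,\lambda^*)$ minimizes (3), the right-hand side of (11) is at most

$$R_n(\tilde m_{n,(k,\lambda)})+\lambda J_k^2(\tilde m_{n,(k,\lambda)})+pen_n(k,\lambda)+\Delta .$$

Because $|T_Lu-Y_i|\le|u-Y_i|$ and $\tilde m_{n,(k,\lambda)}$ minimizes (2), this is in turn at most

$$\frac1n\sum_{i=1}^n\left\{|g(X_i)-Y_i|^2-|m(X_i)-Y_i|^2\right\}+\lambda J_k^2(g)+pen_n(k,\lambda)+\Delta .$$

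The first term has expectation $\|g-m\|^2$, and $\mathbf E\Delta\le0$. This proves (4).

*Step 5. The rates.* For large $n$ we have $p\in\mathcal K_n$. Then (4) with $\eta=1$, $k=p$ and $g=m$ gives

$$\mathbf E\|m_n-m\|^2\le2\min_{\lambda\in\Lambda_n}\left\{\lambda J_p^2(m)+\frac{L^5(\log n)^2}{n\,\lambda^{d/(2p)}}\right\}.$$

The choice $\lambda=\log n$ proves (a). In case (b), the two terms are equal at

$$\lambda_0=\left(\frac{L^5(\log n)^2}{nJ_p^2(m)}\right)^{2p/(2p+d)}.$$

For large $n$ we have $2^{-n}\log n\le\lambda_0\le\log n$, so $\Lambda_n$ contains a point of $[\lambda_0,2\lambda_0]$. Consequently

$$\mathbf E\|m_n-m\|^2\le6\lambda_0J_p^2(m)=6\,(J_p^2(m))^{d/(2p+d)}\left(\frac{L^5(\log n)^2}{n}\right)^{2p/(2p+d)},$$

which implies (b). □
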